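\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathbb C}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Csem}{C_{\mathrm{sem}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{When Semantic Security Is Possible for Quantum Wiretap Channels with Non-Orthogonal Pure States at the Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}

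\begin{document}
\maketitle

\begin{abstract}
We determine exactly when a finite-dimensional classical-quantum wiretap channel has positive semantic secrecy capacity, provided that the intended receiver obtains pairwise non-orthogonal pure states. The eavesdropper's channel is arbitrary. The capacity vanishes if and only if finitely many single-letter semidefinite inequalities hold for the receiver's states or for their complex conjugates, and then not even one bit can be sent securely. We also give an exact criterion for quantum channels whose input space is spanned by states with pairwise non-orthogonal pure outputs, the eavesdropper holding the environment. Finally, two distinct pure states at the receiver, however close, give an explicit positive rate against every eavesdropper whose two corresponding states have intersecting supports. An example is the erasure channel with any erasure probability $\epsilon>0$. For this example and two fixed non-orthogonal states, the capacity formula first becomes positive at a block length of order $1/\epsilon$, up to a logarithmic factor.
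\end{abstract}

\section{Introduction}

A wiretap channel~\cite{Wyn} consists of a channel $W$ from a sender to an intended receiver and a channel $V$ from the sender to an eavesdropper. The first thing one wants to know about such a pair is whether it permits any secure communication. For classical channels, Csisz\'ar and K\"orner~\cite{CK} gave an answer in terms of one channel use: secrecy is impossible exactly if $V$ is less noisy than $W$. We study this question for channels with quantum outputs.

The strong secrecy capacity of such channels is given by a multi-letter formula~\cite{De,CWY}. Boche, Cai, Deppe, Ferrara and Wiese~\cite{BCDFW} showed that this formula also holds under semantic security, where the leakage has to be small for every message distribution, and that explicit modular codes achieve it. To use their construction, one needs an input ensemble, possibly over many channel uses, about which the receiver learns more than the eavesdropper. The formula does not tell whether there is one.

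It is not enough to look at a single use. Tikku, Berta and Renes~\cite{TBR} considered a receiver who gets one of two pure states with overlap $r$, and an eavesdropper who sees the input through an erasure channel with erasure probability $(1-r)^2$. The single-letter rate vanishes from $r\approx0.5424$ on, while two uses give a positive rate up to $r\approx0.545$. Hayashi and Salek~\cite{HS} studied a companion example at block lengths up to four. For channels with quantum inputs, superadditivity can occur at arbitrarily large block lengths~\cite{Cub,ES}, and the related quantum capacity is uncomputable~\cite{Xi}. In the other direction, there are sufficient conditions for the secrecy capacity to vanish. It vanishes if the eavesdropper can simulate the receiver's output or its complex conjugate (cf.~\cite{BDHM,ZW2}), and also under a condition on the estimation of observables found recently by Zhu and Wang~\cite{ZW1,Hi}. These conditions do not say what happens when they fail.

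In Section~\ref{sec:zero} we give a necessary and sufficient condition for all main channels $W$ whose outputs are pairwise non-orthogonal pure states. This class contains every finite constellation of coherent states sent over a pure-loss optical line. Apart from finite dimension, nothing is assumed about $V$. For a letter $x$ and a complex function $F$ on the input alphabet, put
\begin{equation}\label{eq:cost}
N^V_x(F)\coloneqq\min\bigl\{\tr R^*R:\ V(y)R=F(y)\,V(y)\sqrt{V(x)}\ \text{ for all }y\bigr\},
\end{equation}
with $\min\emptyset=\infty$. This is a quadratic form in $F$, obtained by solving a linear system. Theorem~\ref{thm:main} states that the semantic secrecy capacity is zero if and only if
\[
N_x^V\le N_x^W\ \text{ for all }x,\qquad\text{or}\qquad N_x^V\le N_x^{\overline W}\ \text{ for all }x,
\]
where $\overline W$ is the complex conjugate of $W$. No block length and no auxiliary system occurs in this condition. It also gives a single-letter formula for the secure identification capacity of these channels. We do not determine the value of a positive secrecy capacity, except in the case of Corollary~\ref{cor:single}. Theorem~\ref{thm:quantum} is the corresponding criterion for a quantum channel and its environment, with entangled inputs allowed. There we assume that the input space is spanned by states with pairwise non-orthogonal pure outputs. Channels of this type were introduced by Siddhu and Griffiths~\cite{SG}.

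The mechanism can be seen in the example of~\cite{TBR}. Suppose that the sender usually transmits a random binary word of length $n$ and weight one, and very rarely the zero word. The information about this rare event is governed by the probability of recognizing it with certainty. The eavesdropper can do so only if no symbol is erased, which is exponentially unlikely. The receiver can use interference between the $n$ positions, and succeeds with a probability of order $1/n$. So the receiver is ahead for large $n$, and the secrecy capacity in this example is positive for \emph{every} $r<1$.

Section~\ref{sec:classical} makes this quantitative. It also exhibits one sequence of codes for a single bit which is semantically secure against every binary-input classical channel that is not noiseless, but which can be read through every non-constant binary pure-state channel. Hence a quantum security proof such as that of~\cite{BCDFW} cannot be replaced by a general reduction to noisy memoryless classical eavesdroppers.

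Several ingredients of the proofs are known. The use of rare signals is the log-singularity method of Siddhu~\cite{Si}, see also~\cite{SD}. Our converse constructs what Zhu and Wang call a signed lift, and the step from lifts to a bound for all codes follows~\cite{ZW1,Hi}. That even a rarely delivered reference system can activate private communication was shown in~\cite{ZW2}, see also~\cite{Hi}. Quotients of Gram matrices are familiar from transformations between sets of pure states~\cite{CJW}. What is new is that the wiretap channel can supply such a reference system by itself, even with classical inputs, and that this forces the eavesdropper to possess a lift whenever the capacity is zero.

\section{Basic Notations and Definitions}

All alphabets are finite, all Hilbert spaces are finite-dimensional, and logarithms have base $2$. Inner products are conjugate-linear in the first argument. We write $\mathcal S(H)$ for the states on $H$. The space $\mathcal L(H)$ of operators is a Hilbert space with $\ip AB=\tr A^*B$, and $\|\cdot\|$ always denotes a Hilbert space norm.

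For a vector $a$, a subspace $\mathcal U$ and any non-zero $w\perp\mathcal U$ we have
\begin{equation}\label{eq:dist}
\dist(a,\mathcal U)^2\ge|\ip wa|^2/\|w\|^2 .
\end{equation}
If the distance is positive, equality holds for some $w\perp\mathcal U$ with $\ip wa=1$.

A \textbf{classical-quantum channel} is a map $V:\X\to\mathcal S(H')$. For a distribution $P$ on $\X$ we put $PV\coloneqq\sum_xP(x)V(x)$. The Holevo information is
\[
\chi(P;V)\coloneqq S(PV)-\sum_xP(x)S(V(x))=\sum_xP(x)D(V(x)\|PV),
\]
where $S$ is the von Neumann entropy and $D$ the relative entropy. When it is more convenient, we write it as a mutual information $I(\cdot\,;\cdot)$. The channel $EV$ applies first $E$ and then $V$. With $V$ we associate
\[
\Omega_x\coloneqq\sqrt{V(x)},\qquad
\K_x\coloneqq\{\xi\in\mathcal L(H'):\text{the range of $\xi$ lies in }\supp V(x)\}.
\]
Thus $\Omega_x$ is a unit vector in $\K_x$. For a word $x\in\X^n$ the same symbols refer to $V^{\otimes n}$, so they are tensor products over the letters of $x$.

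A channel $W$ is a \textbf{pure-state channel} if $W(x)=\proj{\psi_x}$ for all $x$. We call it \textbf{non-orthogonal} if $\ip{\psi_x}{\psi_y}\ne0$ for all $x,y$. The vectors $\psi_x$ may be linearly dependent. The channel $\overline W$ is obtained by conjugating all matrix entries in a fixed orthonormal basis.

\section{Semantic Security and Domination}

In this section we recall the codes and capacities, and then define the order of channels which appears in the criterion.

\subsection{Codes and Capacities}

A classical-quantum wiretap channel is a pair of channels $W:\X\to\mathcal S(H)$ and $V:\X\to\mathcal S(H')$.

\begin{definition}[Code, error, leakage]
A \textbf{code} of length $n$ consists of a message set $\mathcal M$, distributions $E_m$ on $\X^n$, and operators $D_m\ge0$ on $H^{\otimes n}$ with $\sum_mD_m\le\id$. Its \textbf{error} and its \textbf{leakage} are
\[
\max_m\bigl(1-\tr[D_m\,E_mW^{\otimes n}]\bigr)\qquad\text{and}\qquad\max_P\chi(P;EV^{\otimes n}),
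\]
where $P$ ranges over the distributions on $\mathcal M$. The \textbf{semantic secrecy capacity} $\Csem(W,V)$ is the supremum of $\liminf\frac1n\log|\mathcal M|$ over all sequences of codes whose error and leakage tend to zero.
\end{definition}

We use the following coding theorem~\cite[Theorem~4.1]{BCDFW}, which builds on~\cite{De,CWY}:
\begin{equation}\label{eq:capacity}
\Csem(W,V)=\sup_nC_n,\qquad
C_n\coloneqq\frac1n\max_{P,E}\bigl(\chi(P;EW^{\otimes n})-\chi(P;EV^{\otimes n})\bigr).
\end{equation}
Here $P$ is a distribution on any finite set and $E$ is a classical channel from that set to $\X^n$. The strong secrecy capacity has the same value, so our statements about $\Csem$ apply to it as well.

\subsection{Domination}

Fix a letter $x$ and a function $F:\X\to\C$. We call $R$ a \textbf{solution} for $F$ at $x$ if it satisfies the constraints in~\eqref{eq:cost}. They are equivalent to $\Omega_yR=F(y)\Omega_y\Omega_x$ for all $y$, and also to
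\begin{equation}\label{eq:solution}
\ip\xi R=F(y)\ip\xi{\Omega_x}\qquad\text{for all }y\in\X,\ \xi\in\K_y .
\end{equation}
For a pure-state channel, multiplying $R$ from the right by $\proj{\psi_x}$ preserves the constraints and does not increase the norm. Hence
\begin{equation}\label{eq:purecost}
N^W_x(F)=\min\bigl\{\|v\|^2:\ \ip{\psi_y}v=F(y)\ip{\psi_y}{\psi_x}\text{ for all }y\bigr\}.
\end{equation}
Note that $N_x^{\overline W}(\overline F)=N_x^W(F)$.

\begin{definition}[Domination]
The channel $V$ \textbf{dominates} $W$, written $W\preceq V$, if $N^V_x(F)\le N^W_x(F)$ for all $x\in\X$ and all $F:\X\to\C$.
\end{definition}

\begin{lemma}\label{lem:cost}
For every channel $V$, letter $x$ and function $F$ the following holds.
\begin{enumerate}
\item $N_x^V(F)=|F(x)|^2+N_x^V(F-F(x))$.
\item For $t\ge0$, we have $N^V_x(F)\le t^2$ if and only if
\[
\Bigl|\sum_yF(y)\ip{\xi_y}{\Omega_x}\Bigr|\le t\,\Bigl\|\sum_y\xi_y\Bigr\|\qquad\text{for all }\xi_y\in\K_y .
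\]
\item The solution of least norm, where it exists, depends linearly on $F$ and lies in $\sum_y\K_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
An operator $R$ is a solution for $F$ exactly if $R-F(x)\Omega_x$ is one for $F-F(x)$. The latter is orthogonal to $\Omega_x$ by~\eqref{eq:solution} with $y=x$, which proves the first claim. If there is a solution of norm at most $t$, the inequality in the second claim is the Cauchy--Schwarz inequality. Conversely, it shows that~\eqref{eq:solution} defines a conjugate-linear functional of norm at most $t$ on $\sum_y\K_y$. The vector in this space which represents the functional is the solution of least norm, and it is linear in $F$.
\end{proof}

Thus $N_x^V$ is a quadratic form on a subspace of $\C^\X$ and infinite elsewhere. Domination amounts to $|\X|$ inclusions of subspaces and $|\X|$ semidefinite inequalities of size at most $|\X|$.

\begin{remark}\label{rem:explicit}
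Let $W$ be a non-orthogonal pure-state channel. If $V(x)=\proj{\varphi_x}$ is pure as well, put
\begin{equation}\label{eq:Pi}
\Pi_{xy}\coloneqq\ip{\varphi_x}{\varphi_y}/\ip{\psi_x}{\psi_y}.
\end{equation}
By the second part of Lemma~\ref{lem:cost}, $W\preceq V$ means that $\|\sum_yc_y\Pi_{xy}\psi_y\|\le\|\sum_yc_y\varphi_y\|$ for all $x$ and $c\in\C^\X$, that is,
\begin{equation}\label{eq:gram}
\bigl(\ip{\varphi_y}{\varphi_z}-\Pi_{yx}\Pi_{xz}\ip{\psi_y}{\psi_z}\bigr)_{y,z}\ge0\qquad\text{for all }x .
\end{equation}
If instead $V$ is arbitrary, $\X=\{0,1\}$ and $f=|\ip{\psi_0}{\psi_1}|<1$, then only the function with $F(x)=0$ and $F(1-x)=1$ has to be checked. Let $Q_x$ project onto $\supp V(x)$. Solving~\eqref{eq:solution} shows that $W\preceq V$ if and only if the two supports intersect trivially and
\begin{equation}\label{eq:binary}
\tr\bigl[V(x)\,(Q_y-Q_yQ_xQ_y)^{-1}\bigr]\le\frac{f^2}{1-f^2}\qquad\text{for }\{x,y\}=\{0,1\},
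\end{equation}
where the inverse is taken on $\supp V(y)$.
\end{remark}

\subsection{Quantum Channels}

A quantum channel $W$ and its complementary channel $V$ arise from an isometry $H_{\mathrm P}\to H_{\mathrm Q}\otimes H_{\mathrm E}$ by tracing out $H_{\mathrm E}$ and $H_{\mathrm Q}$, respectively. We identify the input space $H_{\mathrm P}$ with its image. Codes and the capacity $\Csem(W)$ are defined as above, except that each $E_m$ is an arbitrary state on $H_{\mathrm P}^{\otimes n}$. With this change,~\eqref{eq:capacity} remains valid~\cite[Corollary~4.2]{BCDFW}. So $\Csem(W)$ is the usual private capacity of $W$.

\section{Zero Semantic Secrecy Capacity}\label{sec:zero}

We first show that domination excludes secure communication. Then a chain of lemmas derives domination from a vanishing capacity. The two directions are joined in Theorem~\ref{thm:main}.

\subsection{Domination Excludes Security}

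We say that $(W,V)$ \textbf{admits lifts} if for every Hermitian $Y$ there is a Hermitian $Y'$ such that, for all inputs $x$,
\begin{equation}\label{eq:lift}
\tr V(x)Y'=\tr W(x)Y,\qquad\tr V(x)Y'^2\le\tr W(x)Y^2 .
\end{equation}
For a quantum channel, $x$ ranges over all input states. The next lemma is a variant of the arguments in~\cite{ZW1} and~\cite[Theorem~4.1]{Hi}.

\begin{lemma}\label{lem:converse}
If $(W^{\otimes n},V^{\otimes n})$ admits lifts, then every code of length $n$ with at least two messages and error $e\le1/2$ has leakage at least $(1-2e)^4/2$.
\end{lemma}

\begin{proof}
Take two messages $0,1$ and put $Y=2D_0-\id$. Let $p_0,p_1$ be the distributions of the outcome when the eavesdropper measures $Y'$. By~\eqref{eq:lift}, their means differ by at least $2(1-2e)$ and their second moments are at most $1$. Therefore
\[
4(1-2e)^2\le\Bigl(\sum_tt^2|p_0(t)-p_1(t)|\Bigr)\|p_0-p_1\|_1\le2\|p_0-p_1\|_1 .
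\]
So each $p_i$ has $\ell^1$-distance at least $(1-2e)^2$ from $(p_0+p_1)/2$. The claim follows from data processing and Pinsker's inequality, applied to the uniform distribution on the two messages.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $W$ be a non-orthogonal pure-state channel with $W\preceq V$. Then $(W^{\otimes n},V^{\otimes n})$ admits lifts for every $n$.
\end{lemma}

\begin{proof}
For $v\in H$ let $T_xv$ be the eavesdropper's solution of least norm at $x$ for the function $y\mapsto\ip{\psi_y}v/\ip{\psi_y}{\psi_x}$. By~\eqref{eq:purecost}, domination and Lemma~\ref{lem:cost}, $T_x$ is a linear contraction from $H$ to $\sum_y\K_y$, and
\begin{equation}\label{eq:T}
\Omega_y\,(T_xv)=\frac{\ip{\psi_y}v}{\ip{\psi_y}{\psi_x}}\,\Omega_y\Omega_x .
\end{equation}
For $x\in\X^n$ put $T_x=T_{x_1}\otimes\dots\otimes T_{x_n}$. This is again a contraction. It satisfies~\eqref{eq:T} for all $y\in\X^n$ and all product vectors $v$, hence for all $v\in H^{\otimes n}$.

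Given a Hermitian $Y$ on $H^{\otimes n}$, let $B_x=T_x(Y\psi_x)$. Then
\[
\Omega_yB_x=\frac{\ip{\psi_y}{Y\psi_x}}{\ip{\psi_y}{\psi_x}}\,\Omega_y\Omega_x=B_y^*\Omega_x ,
\]
where the second equality is the adjoint of the first with $x$ and $y$ exchanged. So the block rows $A=(\Omega_x)_{x\in\X^n}$ and $B=(B_x)_{x\in\X^n}$ satisfy $A^*B=B^*A$, and the range of $B$ lies in that of $A$. Lemma~\ref{lem:hermitian} gives a Hermitian $Y'$ with $Y'\Omega_x=B_x$ for all $x$. Finally,
\[
\tr V^{\otimes n}(x)Y'=\tr\Omega_xB_x=\ip{\psi_x}{Y\psi_x},\qquad
\tr V^{\otimes n}(x)Y'^2=\|B_x\|^2\le\|Y\psi_x\|^2 .\qedhere
\]
\end{proof}

\subsection{Simulating a Reference System}

For the other direction we compare how well the two parties can recognize one input, with certainty, among a list of others. We allow each input to come with a vector in a reference system which both parties receive.

\begin{definition}[Tests]
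A \textbf{test} $\tau$ consists of a target $(z,r)\in\X^n\times\C^d$ and a finite non-empty list of pairs $(y_j,q_j)\in\X^n\times\C^d$. Its \textbf{value} for a channel $V$ is
\[
\nu_V(\tau)\coloneqq\tr\bigl[(V^{\otimes n}(z)\otimes\proj r)(\id-Q)\bigr]
=\min_{\xi_j\in\K_{y_j}}\Bigl\|\Omega_z\otimes r-\sum_j\xi_j\otimes q_j\Bigr\|^2,
\]
where $Q$ projects onto $\sum_j\supp V^{\otimes n}(y_j)\otimes q_j$. The test $\bar\tau$ is obtained by conjugating $r$ and all $q_j$. A test is \textbf{real} if $\bar\tau=\tau$, and \textbf{plain} if $d=1$ and $r=q_j=1$.
\end{definition}

For a pure-state channel, $\nu_W(\tau)$ is the squared distance of $\psi_z\otimes r$ from the span of the vectors $\psi_{y_j}\otimes q_j$. Plain tests need no reference system, so the sender can carry them out.

\begin{lemma}\label{lem:plain}
If $C_n=0$, then $\nu_W(\tau)\le\nu_V(\tau)$ for every plain test of length $n$.
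\end{lemma}

\begin{proof}
Encode one message as $z$ and another as the uniform distribution on the list, and give the first message probability $\delta$. By Lemma~\ref{lem:log}, the difference of the Holevo informations is $(\nu_W(\tau)-\nu_V(\tau))\,\delta\log\frac1\delta+O(\delta)$. Let $\delta\to0$.
\end{proof}

In the next three lemmas we make the following assumptions:
\begin{equation}\label{eq:standing}
\begin{gathered}
W\text{ is a non-orthogonal pure-state channel},\qquad\Csem(W,V)=0,\\
\text{there are letters }0,1\text{ with }W(0)\ne W(1)\text{ and }V(0)V(1)\ne0 .
\end{gathered}
\end{equation}
The main step is to imitate a real reference vector by counting the ones in long blocks of zeros. This favors the eavesdropper, but only by a factor which does not depend on the test.

\begin{lemma}\label{lem:real}
Under~\eqref{eq:standing} there is a constant $\kappa$ such that $\nu_W(\tau)\le\kappa\,\nu_V(\tau)$ for all real tests, of every length $n$ and every dimension $d$.
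\end{lemma}

\begin{proof}
Since $\psi_0$ and $\psi_1$ are neither parallel nor orthogonal, there is a non-zero $g\perp\psi_0$ with $\ip g{\psi_1}=\ip{\psi_0}{\psi_1}$. Since $V(0)V(1)\ne0$, there is a $k\perp\Omega_0$ with $\Omega_0+k\in\K_1$. Here $k\ne0$, because otherwise the plain test with target $0$ and list $\{1\}$ would violate Lemma~\ref{lem:plain}. We put $\kappa=\|g\|^2\|k\|^2$ and suppose that a real test satisfies $\nu_W(\tau)>\kappa\nu_V(\tau)$.

\emph{Reduction to integer vectors.}
The value $\nu_V$ is an infimum of continuous functions of the $q_j$, so it is upper semicontinuous in them. Add one coordinate for each $j$, and replace $r$ by $r\oplus0$ and $q_j$ by $q_j\oplus t\ket j$. This does not decrease $\nu_W$, so the strict inequality persists for a small $t>0$. Now the vectors $\psi_{y_j}\otimes q_j$ are linearly independent, and hence $\nu_W$ is continuous under further small changes of the $q_j$.

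Both values are invariant under orthogonal transformations of the reference and under rescaling of the $q_j$, and both are quadratic in $r$. We may thus rotate $r$ into the direction $(1,\dots,1)$, perturb the $q_j$ to rational vectors, and rescale. Afterwards all $q_j$ lie in $\mathbb Z^d$, and $r=(\mu,\dots,\mu)$ for a positive integer $\mu$ which is at least as large as every entry of every $q_j$.

\emph{The plain test.}
Let $L$ be large and divide $dL$ positions into blocks $I_1,\dots,I_d$ of length $L$. For $q\in\{0,r,q_1,q_2,\dots\}$, let $\mathcal T(q)$ be the set of words in $\{0,1\}^{dL}$ with exactly $\mu-q(i)$ ones in $I_i$ for every $i$. Then $\mathcal T(r)$ consists of the zero word. Let $\tau_L$ be the plain test of length $n+dL$ with target $(z,0^{dL})$ and list
\[
\bigl(\X^n\times\mathcal T(0)\bigr)\ \cup\ \bigcup_j\bigl(\{y_j\}\times\mathcal T(q_j)\bigr).
\]
In the following estimates $\tau$ is fixed and $L\to\infty$.

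\emph{The receiver.}
Choose a unit vector $v=\sum_iv_i\otimes\ket i$ orthogonal to all $\psi_{y_j}\otimes q_j$ such that $|\ip v{\psi_z\otimes r}|^2=\nu_W(\tau)$. Write $\Psi=\psi_0^{\otimes dL}$, let $g_l$ be $\Psi$ with the $l$-th factor replaced by $g$, and put
\[
w_i=\mu\Psi-\sum_{l\in I_i}g_l,\qquad w=\sum_iv_i\otimes w_i .
\]
For a binary word $s$, the inner product $\ip{g_l}{\psi_s}$ equals $\ip\Psi{\psi_s}$ if $s_l=1$ and vanishes otherwise. For $s\in\mathcal T(q)$ this gives $\ip{w_i}{\psi_s}=q(i)\ip\Psi{\psi_s}$, and so
\[
\ip w{\psi_y\otimes\psi_s}=\ip v{\psi_y\otimes q}\,\ip\Psi{\psi_s}\qquad\text{for all }y\in\X^n .
\]
Thus $w$ is orthogonal to the outputs of the whole list of $\tau_L$, and its inner product with the output of the target is $\ip v{\psi_z\otimes r}$. The vectors $\Psi,g_1,\dots,g_{dL}$ are orthogonal, whence $\|w\|^2=L\|g\|^2+\mu^2\|\sum_iv_i\|^2$. By~\eqref{eq:dist},
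\begin{equation}\label{eq:bob}
\liminf_{L\to\infty}L\,\nu_W(\tau_L)\ge\nu_W(\tau)/\|g\|^2 .
\end{equation}

\emph{The eavesdropper.}
For a binary word $s$, the operator $\bigotimes_l(\Omega_0+s_lk)$ lies in $\K_s$. Let $h(q)$ be its average over $s\in\mathcal T(q)$. In particular $h(r)=\Omega_0^{\otimes dL}$. On a single block with $m$ ones the average is
\[
\sum_{J:\,|J|\le m}\frac{m(m-1)\cdots(m-|J|+1)}{L(L-1)\cdots(L-|J|+1)}\ k_J ,
\]
where $J$ runs through subsets of the block, and $k_J$ has the factor $k$ at the positions in $J$ and $\Omega_0$ elsewhere. The $k_J$ are orthogonal, so the terms with $|J|=a$ together have norm $O(L^{-a/2})$. Define an isometry $U$ from $\C^d$ to $\mathcal L(H')^{\otimes dL}$ by $U\ket i=\|k\|^{-1}L^{-1/2}\sum_{l\in I_i}k_{\{l\}}$. Taking the tensor product of the blocks, we obtain
\[
h(q)=\Omega_0^{\otimes dL}+\frac{\|k\|}{\sqrt L}\,U(r-q)+O(1/L),
\]
and therefore $h(0)-h(q)=\|k\|L^{-1/2}Uq+O(1/L)$.

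Let the $\xi_j$ attain the minimum which defines $\nu_V(\tau)$. The operator
\[
\Xi=\Omega_z\otimes h(0)-\sum_j\xi_j\otimes\bigl(h(0)-h(q_j)\bigr)
\]
lies in the sum of the spaces $\K$ belonging to the list of $\tau_L$. Moreover,
\[
\Xi-\Omega_z\otimes h(r)=\frac{\|k\|}{\sqrt L}\,(\id\otimes U)\Bigl(\Omega_z\otimes r-\sum_j\xi_j\otimes q_j\Bigr)+O(1/L).
\]
It follows that
\begin{equation}\label{eq:eve}
\limsup_{L\to\infty}L\,\nu_V(\tau_L)\le\|k\|^2\,\nu_V(\tau).
\end{equation}
By~\eqref{eq:bob} and~\eqref{eq:eve}, $\nu_W(\tau_L)>\nu_V(\tau_L)$ for large $L$. This contradicts Lemma~\ref{lem:plain}.
\end{proof}

Tensor powers remove the constant. The restriction to real vectors leaves a trace, and this is where the complex conjugation in the criterion comes from.

\begin{lemma}\label{lem:complex}
Under~\eqref{eq:standing}, every test satisfies $\nu_W(\tau)\le\max\{\nu_V(\tau),\nu_V(\bar\tau)\}$.
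\end{lemma}

\begin{proof}
We use two constructions, in which $\nu$ stands for the value for either channel.

Let $\tau^m$ have the target $(z^m,r^{\otimes m})$. Its list consists of all products of $m$ pairs in which one factor comes from the list of $\tau$ and the others have the form $(y,\ket i)$ with $y\in\X^n$ and $1\le i\le d$. Let $\mathcal G$ be the sum of the supports of all outputs of length $n$, tensored with $\C^d$, and let $\mathcal U\subseteq\mathcal G$ be the range of the projector $Q$ for $\tau$. The corresponding range for $\tau^m$ is $\sum_{a=1}^m\mathcal G^{\otimes(a-1)}\otimes\mathcal U\otimes\mathcal G^{\otimes(m-a)}$. Its orthogonal complement in $\mathcal G^{\otimes m}$ is $(\mathcal G\cap\mathcal U^\perp)^{\otimes m}$. Hence $\nu(\tau^m)=\nu(\tau)^m$. Note also that $\overline{\tau^m}=\bar\tau^m$.

Let $\tau_{\mathbb R}$ be the real test with reference $\C^d\oplus\C^d$ and target $(z,(\operatorname{Re}r,\operatorname{Im}r))$, whose list pairs each $y_j$ with both $(\operatorname{Re}q_j,\operatorname{Im}q_j)$ and $(-\operatorname{Im}q_j,\operatorname{Re}q_j)$. The unitary $(a,b)\mapsto(a+ib,a-ib)/\sqrt2$ maps the target vector to $(r,\bar r)/\sqrt2$, and the span of the two vectors paired with $y_j$ to the span of $(q_j,0)$ and $(0,\bar q_j)$. Hence $\nu(\tau_{\mathbb R})=(\nu(\tau)+\nu(\bar\tau))/2$.

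Lemma~\ref{lem:real} for $(\tau^m)_{\mathbb R}$ now gives $\nu_W(\tau)^m\le\kappa(\nu_V(\tau)^m+\nu_V(\bar\tau)^m)$. Take $m$-th roots and let $m\to\infty$.
\end{proof}

A test with a single reference qubit suffices to read off the forms~\eqref{eq:cost}.

\begin{lemma}\label{lem:qubit}
Under~\eqref{eq:standing}, for all $n$, $x\in\X^n$ and $F:\X^n\to\C$,
\[
\min\bigl\{N_x^{V^{\otimes n}}(F),\,N_x^{V^{\otimes n}}(\overline F)\bigr\}\le N_x^{W^{\otimes n}}(F).
\]
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. Let $v$ attain it in~\eqref{eq:purecost}. For $t>0$ let $\tau_t$ have the target $(x,\ket0)$ and the list of all pairs $(y,\,t\overline{F(y)}\ket0-\ket1)$ with $y\in\X^n$. The vector $\psi_x\otimes\ket0+t\,v\otimes\ket1$ is orthogonal to the receiver's outputs for this list. So~\eqref{eq:dist} gives
\[
\nu_W(\tau_t)\ge(1+t^2\|v\|^2)^{-1}.
\]
By Lemma~\ref{lem:complex}, one of $\nu_V(\tau_t)$ and $\nu_V(\bar\tau_t)$ satisfies the same bound along a sequence $t\to0$.

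Suppose it is $\nu_V(\tau_t)$. The equality case of~\eqref{eq:dist} provides a vector
\[
(\Omega_x+\Delta_t)\otimes\ket0+t\,R_t\otimes\ket1,\qquad\Delta_t\perp\Omega_x,
\]
of squared norm at most $1+t^2\|v\|^2$ which is orthogonal to $\K_y\otimes(t\overline{F(y)}\ket0-\ket1)$ for all $y$. This means that $\|\Delta_t\|\le t\|v\|$, $\|R_t\|\le\|v\|$, and
\[
\ip\xi{R_t}=F(y)\ip\xi{\Omega_x+\Delta_t}\qquad\text{for all }y\text{ and }\xi\in\K_y .
\]
Any limit point of $R_t$ is a solution for $F$ of norm at most $\|v\|$. In the other case the same argument yields a solution for $\overline F$.
\end{proof}

\subsection{The Criterion}

It remains to show that the choice between $F$ and $\overline F$ can be made once for all letters and functions.

\begin{theorem}\label{thm:main}
Let $W$ be a non-orthogonal pure-state channel, and let $V$ be any classical-quantum channel on the same alphabet. The following are equivalent.
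\begin{enumerate}
\item $\Csem(W,V)=0$.
\item $\chi(P;EW^{\otimes n})\le\chi(P;EV^{\otimes n})$ for all $n$, $P$ and $E$.
\item $W\preceq V$ or $\overline W\preceq V$.
\item Every code with at least two messages and error $e\le1/2$ has leakage at least $(1-2e)^4/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements 1 and 2 are equivalent by~\eqref{eq:capacity}, and 4 implies 1 by the definition of the capacity. Lemmas~\ref{lem:converse} and~\ref{lem:lift} show that 3 implies 4. In the case $\overline W\preceq V$ we use here that conjugating the decoder turns a code for $W$ into a code for $\overline W$ with the same error.

We prove that 1 implies 3. Suppose first that $V(x)V(y)=0$ whenever $W(x)\ne W(y)$. If $v$ satisfies the constraints in~\eqref{eq:purecost}, then $F(y)=F(x)$ for all $y$ with $W(y)=W(x)$. So $F(x)\Omega_x$ is a solution for the eavesdropper, of norm $|\ip{\psi_x}v|\le\|v\|$. Thus $W\preceq V$.

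Otherwise~\eqref{eq:standing} holds. Suppose that 3 fails. Then there are letters $x,x'$ and functions $u,u'$ with
\[
N^W_x(u)<N^V_x(u),\qquad N^W_{x'}(u')<N^V_{x'}(\overline{u'}).
\]
By the first part of Lemma~\ref{lem:cost} we may assume $u(x)=u'(x')=0$. After rescaling, both left-hand sides are at most $1$ and both right-hand sides exceed $1$. On $\X^m\times\X^m$ consider the word $z=(x^m,x'^m)$ and the function
\[
F(y,y')=\prod_{i=1}^mu(y_i)+\prod_{i=1}^mu'(y_i').
\]
If $v,v'$ are the receiver's optimal vectors for $u,u'$, then $v^{\otimes m}\otimes\psi_{x'}^{\otimes m}+\psi_x^{\otimes m}\otimes v'^{\otimes m}$ satisfies the constraints for $F$ at $z$. So $N_z^{W^{\otimes2m}}(F)\le4$.

By the second part of Lemma~\ref{lem:cost} there are $\xi_a\in\K_a$, $a\in\X$, with $\|\sum_a\xi_a\|\le1$ such that $\lambda=\sum_au(a)\ip{\xi_a}{\Omega_x}$ has modulus greater than $1$. Apply the same part of the lemma to the family which assigns $\xi_{y_1}\otimes\dots\otimes\xi_{y_m}\otimes\Omega_{x'}^{\otimes m}$ to the word $(y,x'^m)$ and zero to all other words. Since $u'(x')=0$, this gives
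\[
N_z^{V^{\otimes2m}}(F)\ge|\lambda|^{2m}.
\]
Exchanging the roles of the two halves, we obtain $N_z^{V^{\otimes2m}}(\overline F)\ge|\lambda'|^{2m}$ for some $|\lambda'|>1$. For large $m$ these bounds contradict Lemma~\ref{lem:qubit}.
\end{proof}

One can also regard $W$ as a second eavesdropper, for instance one who taps off part of a coherent optical signal. The theorem then says for which $V$ a security proof against $V$ automatically covers $W$. If statement 3 holds, no code leaks more through $W$ than through $V$. If it fails, there are codes of positive rate which are semantically secure against $V$ and can be decoded from $W$.

\begin{remark}
Domination does not require that the eavesdropper can simulate $W$ or $\overline W$. Let the input be binary and let the receiver's overlap be $f\in(0,1)$. With probability $p$ the eavesdropper obtains pure states with overlap $f'\in(f,1)$, and otherwise, in an orthogonal subspace, the input itself. By~\eqref{eq:binary}, the capacity is zero exactly if $pf'^2/(1-f'^2)\le f^2/(1-f^2)$. A simulation is impossible for every $p>0$, since it would have to decrease the overlap in the first branch.

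Nor can the two alternatives in statement 3 be mixed. If $V$ is pure and $|\Pi_{xy}|=1$ for all $x,y$, the matrices in~\eqref{eq:gram} have zero diagonal. So $W\preceq V$ holds only if all triple products $\ip{\psi_x}{\psi_y}\ip{\psi_y}{\psi_z}\ip{\psi_z}{\psi_x}$ agree with those of $V$. Suppose that one triple product of $W$ is not real, which already happens for three qubit states. Then $(W,W)$ and $(W,\overline W)$ have capacity zero, whereas $(W\otimes W,W\otimes\overline W)$ has positive capacity.
\end{remark}

By the dichotomy theorem of Boche, Deppe and Winter~\cite[Theorem~4.5]{BDW}, the secure identification capacity $C_{\mathrm{SID}}(W,V)$ equals $\max_P\chi(P;W)$ if~\eqref{eq:capacity} is positive, and zero otherwise. For our channels this becomes a single-letter formula.

\begin{corollary}
Let $W$ be a non-orthogonal pure-state channel and let $V$ be arbitrary. Then $C_{\mathrm{SID}}(W,V)=0$ if $W\preceq V$ or $\overline W\preceq V$, and $C_{\mathrm{SID}}(W,V)=\max_PS(PW)$ otherwise.
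\end{corollary}

With the roles of the parties exchanged, an argument of Watanabe~\cite{Wa} gives channels on which the modular codes of~\cite{BCDFW} achieve the capacity without any preprocessing.

\begin{corollary}\label{cor:single}
Let $V$ be a non-orthogonal pure-state channel, and let $W$ be any channel with $V\preceq W$ or $\overline V\preceq W$. Then $\Csem(W,V)=\max_P(\chi(P;W)-\chi(P;V))$.
\end{corollary}

\begin{proof}
Write $\Gamma(P)=\chi(P;W^{\otimes n})-\chi(P;V^{\otimes n})$ for a distribution $P$ on $\X^n$. Theorem~\ref{thm:main} for the pair $(V,W)$ shows $\Gamma\ge0$. The difference in~\eqref{eq:capacity} equals $\Gamma(PE)-\sum_mP(m)\Gamma(E_m)$, so $nC_n=\max\Gamma$. Let $P$ have the marginals $P_i$, with product $P'$. Then
\[
\chi(P;W^{\otimes n})=\sum_i\chi(P_i;W)-D(PW^{\otimes n}\|P'W^{\otimes n}),
\]
and likewise for $V$. The last term is the derivative at $\delta=0$ of the Holevo information when $P$ and $P'$ are sent with probabilities $\delta$ and $1-\delta$. By Theorem~\ref{thm:main} it is at least as large for $W$ as for $V$. Hence $\Gamma(P)\le\sum_i(\chi(P_i;W)-\chi(P_i;V))$, and so $C_n\le C_1$.
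\end{proof}

\subsubsection*{Quantum Channels}

With quantum inputs, the sender can encode a complex reference system directly, and no conjugation appears. This needs only one pure output.

\begin{lemma}\label{lem:qref}
Suppose that $H_{\mathrm P}$ contains a product $a=\psi\otimes\varphi$ of unit vectors and a vector $b$ for which $(\id\otimes\bra\varphi)b$ is not a multiple of $\psi$. If $\Csem(W)=0$, then for every $d$ and every ensemble $(P,E)$ of states on $H_{\mathrm P}\otimes\C^d$,
\[
\chi\bigl(P;E(W\otimes\id)\bigr)\le\chi\bigl(P;E(V\otimes\id)\bigr).
\]
\end{lemma}

\begin{proof}
We may assume that $b$ is a unit vector orthogonal to $a$. Then $(\id\otimes\bra\varphi)b=c\psi'$ with $c\ne0$ and a unit vector $\psi'\perp\psi$, and $(\bra{\psi'}\otimes\id)b=c\varphi+\theta$ with $\theta\perp\varphi$. Divide $dL$ positions into blocks $I_1,\dots,I_d$ of length $L$. Let $b_l$, $\psi'_l$ and $\theta_l$ arise from $a^{\otimes dL}$, $\psi^{\otimes dL}$ and $\varphi^{\otimes dL}$ by inserting $b$, $\psi'$ and $\theta$ as the $l$-th factor. Define isometries
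\[
U\ket i=L^{-1/2}\sum_{l\in I_i}b_l,\qquad U'\ket i=L^{-1/2}\sum_{l\in I_i}\psi'_l .
\]
They satisfy
\[
(U'^*\otimes\id)U\ket i=\ket i\otimes\Bigl(c\,\varphi^{\otimes dL}+\frac1L\sum_{l\in I_i}\theta_l\Bigr)=c\ket i\otimes\varphi^{\otimes dL}+O(L^{-1/2}).
\]
Let the sender encode the reference with $U$ into $dL$ additional channel uses. The receiver tests for the range of $U'$, applies $U'^*$ in case of success, and declares an erasure otherwise. As $L\to\infty$, the resulting channel converges to the erasure channel which delivers the reference with probability $|c|^2$. The eavesdropper's additional output is obtained by applying a channel to the reference. So~\eqref{eq:capacity}, data processing and continuity show that
\begin{equation}\label{eq:qconst}
|c|^2\,\chi\bigl(P;E(W^{\otimes n}\otimes\id)\bigr)\le\chi\bigl(P;E(V^{\otimes n}\otimes\id)\bigr)
\end{equation}
for all $n$, all $d$ and all ensembles on $H_{\mathrm P}^{\otimes n}\otimes\C^d$.

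If some $(P,E)$ violated the lemma, the classical-quantum wiretap channel $(E(W\otimes\id),E(V\otimes\id))$ would have positive capacity by~\eqref{eq:capacity}. Two equiprobable messages from each code of a secure sequence would then give ensembles for which the left-hand side of~\eqref{eq:qconst} tends to $|c|^2$ and the right-hand side to zero.
\end{proof}

The conclusion is the complete less noisy order. Without an assumption on the channel, it does not follow from $\Csem(W)=0$, see~\cite{ZW2,Hi}.

\begin{theorem}\label{thm:quantum}
Let the input space of the quantum channel $W$ be spanned by products $\psi_x\otimes\varphi_x$ of unit vectors, $x\in\X$, with $\ip{\psi_x}{\psi_y}\ne0$ for all $x,y$. Define $\Pi$ by~\eqref{eq:Pi}. Then $\Csem(W)=0$ if and only if
\begin{equation}\label{eq:qcrit}
\Bigl|\sum_{x,y}\Pi_{yx}\ip{\psi_y}{v_x}\ip{v_y}{\psi_x}\Bigr|\le\Bigl\|\sum_xv_x\otimes\varphi_x\Bigr\|^2\qquad\text{for all }(v_x)\in H_{\mathrm Q}^\X .
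\end{equation}
In this case statement 4 of Theorem~\ref{thm:main} holds for all codes for $W$.
\end{theorem}

The sum on the left is a Hermitian form in $(v_x)$, so~\eqref{eq:qcrit} consists of two semidefinite inequalities.

\begin{proof}
We may assume that the $\varphi_x$ span $H_{\mathrm E}$. By polarization,~\eqref{eq:qcrit} holds exactly if there is a Hermitian contraction $T$ on $H_{\mathrm Q}\otimes H_{\mathrm E}$ with
\begin{equation}\label{eq:qT}
\ip{v'\otimes\varphi_y}{T(v\otimes\varphi_x)}=\Pi_{yx}\ip{\psi_y}v\ip{v'}{\psi_x}\qquad\text{for all }x,y,v,v' .
\end{equation}

Suppose that $T$ exists. Then $T^{\otimes n}$ has the same property for $W^{\otimes n}$, so by Lemma~\ref{lem:converse} it suffices to construct lifts for one channel use. Let $Y$ be Hermitian. By~\eqref{eq:qT} we have $T(Y\psi_x\otimes\varphi_x)=\psi_x\otimes\eta_x$ for vectors $\eta_x$ such that the matrix $\ip{\varphi_y}{\eta_x}=\Pi_{yx}\ip{\psi_y}{Y\psi_x}$ is Hermitian. Lemma~\ref{lem:hermitian} gives a Hermitian $Y'$ with $Y'\varphi_x=\eta_x$. The identities
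\[
(\id\otimes Y')a=T(Y\otimes\id)a,\qquad\ip{a'}{(\id\otimes Y')a}=\ip{a'}{(Y\otimes\id)a}
\]
hold for the spanning vectors, and hence for all $a,a'\in H_{\mathrm P}$. They imply~\eqref{eq:lift} for every input state.

Conversely, let $\Csem(W)=0$. If $\varphi_x\perp\varphi_y$ whenever $\psi_x$ and $\psi_y$ are not parallel, then $H_{\mathrm E}$ splits into orthogonal subspaces, one for each of the distinct states $\proj{\psi_x}$. The sum of these states, each tensored with the projector onto its subspace, is a projector which satisfies~\eqref{eq:qT}. In all other cases Lemma~\ref{lem:qref} applies. Given $(v_x)$, put
\[
\zeta=\sum_xv_x\otimes\varphi_x,\qquad
z_y=\sum_x\frac{\ip{\psi_y}{v_x}}{\ip{\psi_y}{\psi_x}}\,\psi_x\otimes\varphi_x\in H_{\mathrm P}.
\]
Then $(\bra{\psi_y}\otimes\id)z_y=(\bra{\psi_y}\otimes\id)\zeta$, and the sum on the left of~\eqref{eq:qcrit} equals $\sum_y\ip{v_y\otimes\varphi_y}{z_y}$. Take a reference with orthonormal basis $\{\ket y:y\in\X\}\cup\{\ket*\}$, and put $z=\sum_yz_y\otimes\ket y$ and $q_y=t\ket y-\ket*$ with $t>0$. If $z=0$ there is nothing to prove, so we rescale $(v_x)$ such that $\|z\|=1$.

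Send $z$ with probability $\delta\to0$, and otherwise the uniform mixture of the normalized vectors $\psi_y\otimes\varphi_y\otimes q_y$. Lemmas~\ref{lem:qref} and~\ref{lem:log} give the first inequality in
\[
\dist\Bigl(z,\sum_yH_{\mathrm Q}\otimes\varphi_y\otimes q_y\Bigr)^2
\ge\dist\Bigl(z,\sum_y\psi_y\otimes H_{\mathrm E}\otimes q_y\Bigr)^2
\ge\frac1{1+t^2\|\zeta\|^2},
\]
and the second is~\eqref{eq:dist} with $w=z+t\zeta\otimes\ket*$. By the equality case of~\eqref{eq:dist}, some vector $\sum_y(z_y+\Delta_y)\otimes\ket y+t\zeta'\otimes\ket*$ is orthogonal to the first subspace and satisfies $\sum_y\|\Delta_y\|^2+t^2\|\zeta'\|^2\le t^2\|\zeta\|^2$. Orthogonality gives $\ip{v_y\otimes\varphi_y}{z_y+\Delta_y}=\ip{v_y\otimes\varphi_y}{\zeta'}$. Summing over $y$, we find
\[
\Bigl|\sum_y\ip{v_y\otimes\varphi_y}{z_y}\Bigr|\le|\ip\zeta{\zeta'}|+O(t)\le\|\zeta\|^2+O(t).
\]
Letting $t\to0$ proves~\eqref{eq:qcrit}.
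\end{proof}

\begin{remark}
Condition~\eqref{eq:qcrit} is strictly weaker than antidegradability. A channel which maps each $\varphi_x$ to $\psi_x$ has a dilation $\varphi_x\mapsto\psi_x\otimes\pi_x$, so it exists only if $\Pi\ge0$. Take three letters with $\ip{\psi_x}{\psi_y}=f$ and $\ip{\varphi_x}{\varphi_y}=-3f/4$ for $x\ne y$. Then $\Pi$ has the eigenvalue $-1/2$. For small $f>0$, equation~\eqref{eq:qT} defines a Hermitian operator $T$ on $\C^3\otimes\C^3$ which fixes the three-dimensional space $H_{\mathrm P}$. We can let both families of vectors converge to the standard basis as $f\to0$. Then $T$ converges to $\ket y\ket x\mapsto\Pi_{yx}\ket x\ket y$, so its six other eigenvalues converge to $\pm3/4$. Thus $\Csem(W)=0$ for small $f$.
\end{remark}

\section{Semantic Security against Classical Eavesdroppers}\label{sec:classical}

The proof of Theorem~\ref{thm:main} gives no rate. In this section we obtain explicit rates and block lengths when two states of the eavesdropper have intersecting supports. This is equivalent to both states being at least $\epsilon\sigma$, for some state $\sigma$ and some $\epsilon>0$. On these two letters, $V$ can then be simulated from the binary erasure channel $V_\epsilon$ with erasure probability $\epsilon$: output $\sigma$ after an erasure and $(V(x)-\epsilon\sigma)/(1-\epsilon)$ otherwise.

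The construction hides a bit in a shift of random sign. The eavesdropper notices such a shift only in the second order, while the receiver can watch an output which is otherwise exactly dark. The same effect underlies quantum superresolution~\cite{TNL}.

\begin{theorem}\label{thm:rate}
Let $(W,V)$ be a classical-quantum wiretap channel. Suppose that for two letters the outputs of $W$ are pure with overlap $f<1$, and that the outputs of $V$ are both at least $\epsilon\sigma$ for a state $\sigma$ and $\epsilon>0$. Then
\[
\Csem(W,V)\ge\frac{(1-f^2)^3\,\epsilon^4}{2400}.
\]
\end{theorem}

\begin{proof}
Call the letters $\pm1$ and put $s=1-f^2$. We may assume $V=V_\epsilon$. For even $L\ge2$, let $(X_1,\dots,X_{L+2})$ be uniformly distributed on the sign vectors with sum zero. The sender transmits $X_1,\dots,X_L$, and we consider the information about $M=X_{L+1}X_{L+2}$. The transmitted word has sum $0$ if $M=-1$ and sum $\pm2$ if $M=1$. The second case has probability $L/(2L+2)$.

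The receiver tests for the span of the outputs $\psi_y$ of all words $y$ with sum zero. We speak of a click if the state is found outside this span. For each letter $x$ there is a $g_x\perp\psi_x$ with $\ip{g_x}{\psi_{-x}}=\ip{\psi_x}{\psi_{-x}}$ and $\|g_x\|^2=f^2/s$. For a word $z$ with sum $2$, let $g_{z,l}$ be $\psi_z$ with the $l$-th factor replaced by $g_{z_l}$, and put $w=\psi_z-\sum_lz_l\,g_{z,l}$. Then for every word $y$,
\[
\ip w{\psi_y}=\Bigl(1-\sum_{l:\,y_l\ne z_l}z_l\Bigr)\ip{\psi_z}{\psi_y}=\Bigl(\frac12\sum_ly_l\Bigr)\ip{\psi_z}{\psi_y}.
\]
Since $\|w\|^2=1+Lf^2/s\le L/s$, inequality~\eqref{eq:dist} shows that $z$ causes a click with probability at least $s/L$. By symmetry the same holds for words with sum $-2$. A click reveals that $M=1$, an event of probability below $1/2$, so the relative entropy of the posterior from the prior is then at least one bit. The receiver's information is therefore at least $s/(2L+2)$.

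Suppose that the eavesdropper sees $k$ erasures. Then $K=k+2$ of the $L+2$ signs are hidden. Their sum $\Sigma$ is known, and all arrangements with this sum are equally likely. So the conditional expectation of $M$ is
\[
\theta=\frac{\Sigma^2-K}{K(K-1)}.
\]
Given the erasure pattern, $\Sigma$ is a sum of $K$ samples without replacement. Replacement can only increase the expectation of a convex function of this sum~\cite[Theorem~4]{Ho}, so $\mathbb E\Sigma^4\le3K^2-2K$. Thus $\mathbb E(\Sigma^2-K)^2\le4K^2-2K\le6K(K-1)$. Averaging over the binomial distribution of $k$ gives
\begin{equation}\label{eq:theta}
\mathbb E\theta^2\le\mathbb E\frac6{(k+1)(k+2)}\le\frac6{\epsilon^2(L+1)(L+2)} .
\end{equation}
The binary entropy of $(1+\theta)/2$ is at least $1-\theta^2$, so the eavesdropper's information is at most $\mathbb E\theta^2$.

Let $L$ be the largest even integer below $24/(s\epsilon^2)$. Then~\eqref{eq:theta} is at most $s/(4L+4)$, and
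\[
C_L\ge\frac s{4L(L+1)}\ge\frac{s^3\epsilon^4}{4\cdot24\cdot25}.\qedhere
\]
\end{proof}

For a classical eavesdropper this settles all pure-state channels, including those with orthogonal outputs.

\begin{corollary}\label{cor:classical}
Let $W$ be any pure-state channel and let the outputs of $V$ commute. Then $\Csem(W,V)=0$ if and only if $V(x)V(y)=0$ whenever $W(x)\ne W(y)$.
\end{corollary}

\begin{proof}
If the condition holds, the eavesdropper can identify $W(x)$ and prepare it, so all $C_n$ vanish. Otherwise Theorem~\ref{thm:rate} applies, because two commuting states with non-zero product have intersecting supports.
\end{proof}

The encoder in the proof of Theorem~\ref{thm:rate} depends on the channels only through $L$. Letting $L$ grow gives a separation which holds for all channels at once.

\begin{corollary}\label{cor:universal}
There is one sequence of encoders for two messages over a binary alphabet with the following properties. For every $V$ whose two outputs have intersecting supports, the leakage tends to zero. For every pure-state channel $W$ with two distinct outputs, there are decoders whose error tends to zero.
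\end{corollary}

\begin{proof}
Encode $m\in\{\pm1\}$ as $N=\lceil L^{3/2}\rceil$ independent words, each distributed as $(X_1,\dots,X_L)$ given $M=m$. The receiver decides for $m=1$ if there is at least one click. The error is at most $(1-s/L)^N$, which tends to zero.

Let $p_\pm$ be the two output distributions of $V_\epsilon^{\otimes L}$ for one word, and let $\beta=\sum\sqrt{p_+p_-}$. Then
\[
\beta\ge2\sqrt{\Pr[M=1]\Pr[M=-1]}\;\beta=\mathbb E\sqrt{1-\theta^2}\ge1-\mathbb E\theta^2 .
\]
By~\eqref{eq:theta}, $\beta^N\to1$. So the total variation distance between $p_+^{\otimes N}$ and $p_-^{\otimes N}$ tends to zero. This distance bounds the leakage, since the two distributions can be simulated by an erasure channel which reveals the message with that probability.
\end{proof}

Finally, no fixed block length in~\eqref{eq:capacity} can take the place of Theorem~\ref{thm:main}, even for a binary input, a qubit at the receiver and three symbols at the eavesdropper.

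\begin{theorem}\label{thm:length}
Let $W$ be a binary pure-state channel with overlap $f\in(0,1)$, and let $V=V_\epsilon$ with $\epsilon\in(0,1)$. Then
\[
C_n=0\quad\text{if}\quad n\le\frac{2f^2}{5\epsilon},\qquad\qquad
C_n>0\quad\text{if}\quad(1-\epsilon)^n\Bigl(1+\frac{nf^2}{1-f^2}\Bigr)<1 .
\]
For fixed $f$ and $\epsilon\to0$, the least $n$ with $C_n>0$ is thus at least of order $1/\epsilon$ and at most of order $\frac1\epsilon\log\frac1\epsilon$.
\end{theorem}

\begin{proof}
For the second claim take the plain test whose target is $0^n$ and whose list consists of the words of weight one. Its value for the eavesdropper is $(1-\epsilon)^n$. In the notation of Lemma~\ref{lem:real}, the vector $\psi_0^{\otimes n}-\sum_lg_l$ is orthogonal to the receiver's outputs for the list, and we can choose $\|g\|^2=f^2/(1-f^2)$. By~\eqref{eq:dist}, the value for the receiver is at least $(1+n\|g\|^2)^{-1}$. Now apply Lemma~\ref{lem:plain}.

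For the first claim we use that the contraction coefficient of a channel for the relative entropy is at most its contraction coefficient for the trace distance~\cite{HT}. For $W^{\otimes a}$ the latter is the largest trace distance of two outputs, namely $\sqrt{1-f^{2a}}\le1-f^{2a}/2$. Let $M$ be any message variable, $X$ the input word, and $B$ and $Z$ the outputs of the receiver and the eavesdropper. Put $\Delta=I(M;X)-I(M;B)$. For a non-empty set $J$ of positions, giving the receiver the inputs outside $J$ shows that
\[
I(M;B)\le I(M;X_{J^c})+\bigl(1-f^{2|J|}/2\bigr)\,I(M;X_J|X_{J^c}),
\]
that is, $I(M;X_J|X_{J^c})\le2f^{-2|J|}\Delta$. Averaging over the set $J$ of erased positions, we get
\[
I(M;X)-I(M;Z)\le2\Delta\sum_{J\ne\emptyset}(\epsilon/f^2)^{|J|}\le2\Delta\bigl(\exp(n\epsilon/f^2)-1\bigr)\le\Delta ,
\]
because $\exp(2/5)<3/2$. Hence $I(M;B)\le I(M;Z)$.
\end{proof}

\section{Further Perspectives}

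Non-orthogonality is used to recover a lift from its matrix elements in Lemma~\ref{lem:lift}. If some of the receiver's states are orthogonal, the corresponding matrix elements are undetermined. For such channels we have a complete answer only against classical eavesdroppers. Mixed states at the receiver, such as optical signals with thermal noise, are not covered by the criterion either. They need a replacement for the exact orthogonality relations behind Lemma~\ref{lem:real}.

The rates obtained here are small, and we do not know the true order of $\Csem(W,V_\epsilon)$ as $\epsilon\to0$. For the channels of Theorem~\ref{thm:quantum}, condition~\eqref{eq:qcrit} also forces the quantum capacity to vanish, since it never exceeds the private capacity. Whether its failure makes the quantum capacity positive remains open.

\appendix
\section{Technical Lemmas}

The first lemma is the log-singularity of the entropy~\cite{Si,SD}, stated for the Holevo information.

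\begin{lemma}\label{lem:log}
Let $\rho,\sigma$ be states and let $Q$ project onto $\supp\sigma$. As $\delta\to0$, the ensemble which takes $\rho$ with probability $\delta$ and $\sigma$ otherwise has Holevo information
\[
\tr[\rho(\id-Q)]\ \delta\log\frac1\delta+O(\delta).
\]
\end{lemma}

\begin{proof}
The Holevo information is $S(\sigma+\delta(\rho-\sigma))-S(\sigma)+O(\delta)$. The positive eigenvalues of $\sigma$ move by $O(\delta)$, which changes the entropy by $O(\delta)$. By first-order perturbation theory the other eigenvalues become $\delta\mu_j+O(\delta^2)$, where the $\mu_j$ are the eigenvalues of the compression of $\rho$ to the kernel of $\sigma$. They contribute $\sum_j\mu_j\,\delta\log\frac1\delta+O(\delta)$.
\end{proof}

\begin{lemma}\label{lem:hermitian}
Let $A,B:H_1\to H_2$ be linear maps such that $A^*B=B^*A$ and the range of $B$ lies in that of $A$. Then $Y'A=B$ for some Hermitian $Y'$ on $H_2$.
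\end{lemma}

\begin{proof}
Let $A^+$ be the pseudo-inverse and put $Y'=(A^+)^*B^*AA^+$. This operator is Hermitian because $B^*A$ is. Moreover $Y'A=(A^+)^*B^*A=(A^+)^*A^*B=B$, since $(A^+)^*A^*$ projects onto the range of $A$.
\end{proof}

\end{document}
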